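\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CCC}{\textsf{CCC}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lev}{lev}
\newcommand{\myparagraph}[1]{\paragraph*{#1.}}

\begin{document}

\title{\bf Exact rank estimators in almost linear\\ strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression with $n$ observations and $p$ regressors, a rank estimator minimizes a weighted sum of the ordered residuals. \v{C}ern\'y, Rada, Antoch and Hlad\'\i k proved that for nondecreasing weights (the class \CCC) an exact minimizer can be found in time polynomial in the bit size of the data. The recent strongly polynomial algorithms for linear programming remove the bit size from the operation count, at the price of a high power of $n$. We give a Las Vegas algorithm which, for every fixed $\varepsilon>0$, finds an exact minimizer for arbitrary real data in $O(s\,n^{1+\varepsilon}+p^{c(\varepsilon)})$ expected arithmetic operations. Here $s$ counts the orders of magnitude, in base $n$, among the differences of consecutive weights. We have $s=1$ for the sign, Wilcoxon and van der Waerden scores, so for them the exponent of $n$ is optimal up to $\varepsilon$. For every function in \CCC{} we have $s<n$.
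\end{abstract}

\section{Introduction and statistical motivation}

\subsection{Rank estimators in linear regression}

Let $X\in\RR^{n\times p}$ be a matrix of regressors with rows $x_i\T$, where $n\ge2$, and let $y\in\RR^n$ be the vector of responses. A parameter vector $\beta\in\RR^p$ has residuals $r_i(\beta)=y_i-x_i\T\beta$. Write $r_{(1)}(\beta)\le\dots\le r_{(n)}(\beta)$ for their ordered values. Given \emph{scores} $\alpha_1\le\dots\le\alpha_n$, a \emph{rank estimator} \cite{Jureckova,Jaeckel,HM} is a solution of
\begin{equation}\label{eq:F}
\min_{\beta\in\RR^p}F(\beta),\qquad F(\beta)\coloneqq\sum_{k=1}^n\alpha_k\,r_{(k)}(\beta).
\end{equation}
These functions form the class \CCC{} (the continuous and convex case) of \v{C}ern\'y, Rada, Antoch and Hlad\'\i k \cite{CRAH}. Our subject is the cost of finding an exact minimizer, or of detecting that $F$ is unbounded from below. We count arithmetic operations and comparisons on real numbers, index operations, and random bits. No general position is assumed.

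One parameter of the scores will enter the bound.

\begin{definition}
The \emph{number of scales} $s$ is the least positive number of intervals of the form $[a,na]$, $a>0$, needed to cover the nonzero differences $\delta_k\coloneqq\alpha_{k+1}-\alpha_k$.
\end{definition}

\subsection{Example: The scales of the usual scores}

Always $s<n$. If the largest and smallest nonzero $\delta_k$ have ratio $n^{O(1)}$, then $s=O(1)$. The three standard choices $\alpha_k=\varphi(k/(n+1))$ all have $s=1$.
\begin{itemize}
\item For the sign scores and the Wilcoxon scores, all nonzero $\delta_k$ are equal.
\item For the van der Waerden scores, $\varphi$ is the normal quantile function. The function $1/\varphi'$ is positive and concave on $(0,1)$, with its maximum at $1/2$. Hence any two $\delta_k$ have ratio at most $(n+1)/2$.
\end{itemize}

\subsection{Known algorithms and the main result}

The main theorem of \cite{CRAH} solves \eqref{eq:F} for rational data by the ellipsoid method. A subgradient of $F$ costs one sort, so cutting-plane methods \cite{JLSW,DVZ} need $n\cdot\mathrm{poly}(p,L,\log n)$ operations if all entries are $L$-bit integers. These counts grow with $L$.

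Two approaches avoid $L$. For fixed $p$, multidimensional search \cite{Megiddo} leads to bounds of the form $n(\log n)^{O(p)}$; see \cite{KNPT} for the closely related convex ordered median problem. Such bounds are exponential in $p$. The other approach uses the recent solution of Smale's ninth problem by OpenAI \cite{OpenAI}, which we quote in the improved form of Li, Tang and Fang.

\begin{theorem}[{\cite[Theorem 1]{LTF}}]\label{thm:lp}
A linear program with real data, $m$ inequalities and $d$ variables can be solved deterministically in $O(dm^2+m^{50})$ operations. The output is an optimal primal--dual pair, a certificate of unboundedness, or a Farkas multiplier. On rational data all intermediate numbers have polynomial bit size.
\end{theorem}

The sorting-network formulation of the permutahedron \cite{Goemans,KP} turns \eqref{eq:F} into a linear program with $O(n\log n+p)$ variables and constraints. This gives $O((n\log n+p)^{50})$ operations, the best strongly polynomial bound that we know to follow directly from the literature. We lower the exponent of $n$ to $1+\varepsilon$ for the usual scores, and to $2+\varepsilon$ for the whole class.

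\begin{theorem}\label{thm:main}
For every integer $h\ge1$ there is a Las Vegas algorithm which finds an exact minimizer of $F\in\CCC$, or reports that $F$ is unbounded from below, in
\begin{equation}\label{eq:main}
(sn)^{1+1/h}\,(p+h+\log n)^{O(h)}
\end{equation}
expected operations. For fixed $h$ and rational data, all intermediate numbers have polynomial bit size. In particular, for every $\varepsilon>0$ there is a randomized strongly polynomial algorithm with $O(s\,n^{1+\varepsilon}+p^{c(\varepsilon)})$ expected operations.
\end{theorem}

Theorem~\ref{thm:lp} is applied only to programs with $O((p+h)^2)$ constraints. Some result of its kind is unavoidable: for $\alpha=(0,\dots,0,1)$, problem \eqref{eq:F} decides whether $X\beta\ge y$ is solvable.

Fixing combinatorial information from an approximate solution is an idea of Tardos \cite{Tardos}; see also Vavasis and Ye \cite{VY}. We also use Clarkson's reweighting algorithm \cite{Clarkson,GW}, sampling arguments of the $\varepsilon$-net type \cite{HW}, and the ellipsoid method \cite{GLS}. Clarkson's algorithm does not apply to the observations directly, because deleting one observation changes $F$ everywhere.

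\subsection{Timetable}

\begin{itemize}
\item \textbf{Section~\ref{sec:geo}: Ordered partitions.} We enlarge \CCC{} to a class suited to recursion, and show how a nearly optimal point reveals a part of the optimal ranking.
\item \textbf{Section~\ref{sec:alg}: The algorithm.} We state three subroutines and derive Theorem~\ref{thm:main} from them.
\item \textbf{Section~\ref{sec:sub}: The subroutines.} We construct them and bound the bit sizes.
\end{itemize}

\section{Geometry of ordered partitions}\label{sec:geo}

\subsection{Instances}

A \emph{block} consists of affine functions on $\RR^d$, called \emph{rows}, and of scores $\alpha_1\le\dots\le\alpha_M$. Each row has a positive integer multiplicity and stands for that many \emph{copies}; $M$ is the total number of copies. Any two scores of a block must be equal or at least $1$ apart. The value of the block at $\beta$ is $\sum_k\alpha_kz_k$, where $z_1\le\dots\le z_M$ are the values of the copies at $\beta$.

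\begin{definition}
An \emph{instance} consists of a nonempty polytope $D\subseteq\RR^d$, given by at most $4d$ inequalities, and a function $F$ which is the sum of an affine function $c$ and finitely many blocks. Its \emph{optimum} is the lexicographically smallest minimizer of $F$ on $D$.
\end{definition}

\myparagraph{Notation}
Let $N\ge1$ be the number of rows, counted \emph{without} multiplicity. Let $W\ge1$ be an integer upper bound on the sum of the absolute values of all scores. Put
\[
F^*\coloneqq\min_DF,\qquad \gap(\beta)\coloneqq F(\beta)-F^*,\qquad \Gamma\coloneqq2^{d+3}(d+1)N^2(W+1).
\]
The letter $Q$ denotes a quantity bounded by a fixed polynomial in $\log\Gamma=O(d+\log(NW))$. It may change from one occurrence to the next.

An \emph{assignment} $a$ distributes the scores of each block bijectively among its copies. If copy $i$ has function $r_i$ and receives score $a_i$, put
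\[
\ell_a\coloneqq c+\sum_ia_ir_i,\qquad
V_a\coloneqq\max\bigl(\{0\}\cup\{r_i-r_j:\ i,j\text{ in the same block},\ a_i<a_j\}\bigr).
\]
By the rearrangement inequality $F=\max_a\ell_a$, as in \cite{CRAH}, and $F=\ell_a$ wherever $V_a=0$.

\begin{lemma}\label{lem:inv}
For every assignment $a$ we have $\ell_a+V_a\le F\le\ell_a+2WV_a$.
\end{lemma}

\begin{proof}
If $V_a>0$, exchanging the scores of a pair attaining $V_a$ increases $\ell_a$ by at least $V_a$. For the upper bound, replace each value $r_j$ by the maximum of $r_j$ and all $r_i$ of the same block with $a_i<a_j$. Each value moves by at most $V_a$, so $F$ and $\ell_a$ each move by at most $WV_a$. For the new values they are equal.
\end{proof}

\subsection{A technical issue: Storing the scores}

Multiplicities can be much larger than $N$, so the scores of a block are not written out. We store a few score sequences once, together with their prefix sums; one of them is $(0,1)$. The scores of every block below will be a contiguous segment of a stored sequence, possibly extended by repetitions of its first and last terms. Taking segments and extending again both preserve this form. Thus $O(1)$ integers describe the scores of a block, and a sum of consecutive scores costs $O(1)$ operations.

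\subsection{Partitions and safe cuts}

A \emph{partition} $\cP$ divides the rows of each block into a sequence of nonempty \emph{groups}. The \emph{trivial} partition has one group per block. An assignment is \emph{compatible} with $\cP$ if $a_i\le a_j$ whenever the group of $i$ precedes that of $j$. Each group then receives a fixed segment of the scores, which we call its scores. The \emph{spread} of $\cP$ is
\[
\rho_\cP(\beta)\coloneqq\max\{|r_i(\beta)-r_j(\beta)|:\ i,j\text{ in the same group}\}.
\]

Given $\beta$, let $a$ be a compatible assignment which, inside each group, is sorted in the same way as the values at $\beta$. Define
\[
F_\cP(\beta)\coloneqq\ell_a(\beta),\qquad V_\cP(\beta)\coloneqq V_a(\beta),\qquad
\Phi_\cP\coloneqq F_\cP+\tfrac12V_\cP .
\]
Thus $F_\cP$ is the maximum of $\ell_a$ over all compatible $a$, and $\Phi_\cP\le F$ by Lemma~\ref{lem:inv}. The row values enter these functions only through the order statistics of each group. Hence ties do not matter, and
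\begin{equation}\label{eq:lip}
\text{moving every row value by at most $\theta$ moves $\Phi_\cP$ by at most $(W+1)\theta$.}
\end{equation}

To \emph{cut} $\cP$ at $\beta\in D$ with \emph{margin} $\mu>0$, sort each group by the values at $\beta$ and split it wherever two consecutive values differ by more than $\mu$. The pieces replace the group in increasing order. Rows that stay together differ at $\beta$ by less than $N\mu$.

\begin{definition}
A cut is \emph{safe} if $\gap(\beta)\le\mu/\Gamma$. A partition is \emph{safe} if it arises from the trivial one by safe cuts.
\end{definition}

\begin{lemma}\label{lem:safe}
If $\cP$ is safe, then $\gap/\Gamma\le\Phi_\cP-F^*\le\gap$ on $D$. In particular, $F$ and $\Phi_\cP$ have the same minimizers on $D$.
\end{lemma}

\begin{proof}
Only the first inequality needs proof. By the minimax theorem there is a random assignment $\hat a$ with $\mathbb E\,\ell_{\hat a}\ge F^*$ on $D$.

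Suppose that $\hat a$ is compatible with a partition before a cut at $\beta$ with margin $\mu$, but not after it. Then $F(\beta)-\ell_{\hat a}(\beta)\ge V_{\hat a}(\beta)>\mu$. The left side is always nonnegative and has mean at most $\gap(\beta)$. For a safe cut, the event therefore has probability at most $1/\Gamma$. Fewer than $N$ cuts change the partition. So the probability $\pi$ that $\hat a$ is incompatible with $\cP$ is at most $N/\Gamma\le1/(8W)$.

By Lemma~\ref{lem:inv}, on $D$ we have
\[
F^*\le(1-\pi)F_\cP+\pi F\le F_\cP+2\pi WV_\cP\le F_\cP+\tfrac14V_\cP .
\]
Thus $V_\cP\le4(\Phi_\cP-F^*)$, and $\gap\le\Phi_\cP-F^*+2WV_\cP\le(1+8W)(\Phi_\cP-F^*)$.
\end{proof}

\subsection{Spanners}

We identify affine functions on $\RR^d$ with vectors in $\RR^{d+1}$. Linearly independent vectors $b_1,\dots,b_q$ \emph{dominate} $z$ if $z=\sum_lc_lb_l$ with $\sum_l|c_l|\le2^{d+1}$. A \emph{spanner} of a set $S$ is a linearly independent subset which dominates every element of $S$. This is a crude barycentric spanner \cite{AK}. The following greedy construction is standard; compare \cite{BH}.

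\begin{lemma}\label{lem:span}
A spanner of a compact set $S\subseteq\RR^{d+1}$ can be found with $\mathrm{poly}(d)$ operations and $O(d^2)$ maximizations over $S$ of the absolute value of a linear functional.
\end{lemma}

\begin{proof}
Given $b_1,\dots,b_{j-1}$, go through a basis of the functionals vanishing on them. If all vanish on $S$, stop. Otherwise take one, $\psi_j$, which does not, and let $b_j\in S$ maximize $|\psi_j|$. At the end every $z\in S$ has the form $\sum_lc_lb_l$. Applying $\psi_j$ gives $|c_j|\le1+\sum_{l>j}|c_l|$, whence $\sum_l|c_l|\le2^q-1$.
\end{proof}

\section{The almost linear algorithm for \CCC}\label{sec:alg}

\subsection{Outline of the method}

We refine a safe partition until the optimum can be read off. A refinement needs a point whose gap is small compared with the spread. One such point can be found in nearly linear time, and this alone gives a nearly quadratic algorithm.

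To do better we must separate many rows at once. We merge rows until only about $N/K$ of them lie in groups of more than one row. The resulting model of $F$ is minimized recursively. It guides us to a point at which a fraction $1/(KQ)$ of the remaining differences is large compared with the gap. Each level of the recursion then loses only a factor $Q$, whatever the value of $K$.

\subsection{Three subroutines}

The following lemmas are proved in Section~\ref{sec:sub}.

\begin{lemma}\label{lem:probe}
Given any partition $\cP$, a procedure \textsc{Probe} returns, in $NQ$ expected operations, a number $v$ and a point $\beta\in D$ with these properties.
\begin{itemize}
\item[(a)] $v\le F^*$.
\item[(b)] If $\cP$ is safe, then $F(\beta)-v\le\Gamma^{-8}\rho_\cP(\beta)$.
\item[(c)] If $\cP$ is safe and $v=F^*$, the optimum can be found in $NQ$ further expected operations.
\end{itemize}
\end{lemma}

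List the rows of each group of $\cP$ in an arbitrary order. The differences of consecutive rows are the \emph{edges}, and they form the list $E$. For a set $A\subseteq E$ of \emph{active} edges put
\[
\tau(\beta)\coloneqq\max\{|e(\beta)|:\ e\in E\setminus A\},
\]
with $\tau=0$ if $A=E$. A \emph{witness} is a point $\beta\in D$ with $\tau(\beta)>0$ and $\gap(\beta)\le\Gamma^{-2}\tau(\beta)$.

\begin{lemma}\label{lem:select}
Given $\cP$ with $E\ne\emptyset$ and an integer $K\ge2$, a procedure \textsc{Select} returns, in $(N+K)Q$ expected operations, a set $A\subseteq E$ with $|A|\le N/(4K)$. With probability at least $2/3$ the following holds for all $\beta$ simultaneously: at least $|E|/(KQ)$ edges satisfy $|e(\beta)|\ge2^{-d-1}\tau(\beta)$.
\end{lemma}

\begin{lemma}\label{lem:witness}
Given a safe $\cP$ and $A\subseteq E$, a procedure \textsc{Search} returns either a witness or the optimum, and says which. In expectation it uses $NQ$ operations and requests the optima of $Q$ instances. Each of them has at most $4|A|+O(d^2)$ rows, dimension at most $d+2$, and score bound $O(d^3W)$.
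\end{lemma}

\subsection{Minimization over a polytope}

Algorithm~\ref{alg:solve} combines the subroutines. The integer $K\ge2$ is common to all calls, and $j$ is the remaining depth. The quantities $N$, $W$, $\Gamma$ refer to the instance of the current call.

\begin{algorithm}[ht]
\caption{\textsc{Solve}$(\text{instance},j)$}\label{alg:solve}
\begin{algorithmic}[1]
\State $\cP\coloneqq$ the trivial partition
\Loop
\State $(v,\beta)\coloneqq\textsc{Probe}(\cP)$
\State \textbf{if} $\rho_\cP(\beta)=0$ \textbf{then} return the optimum given by Lemma~\ref{lem:probe}(c)\label{ln:stop}
\If{$j=0$}
\State cut $\cP$ at $\beta$ with margin $\rho_\cP(\beta)/N$\label{ln:base}
\Else
\State $A\coloneqq\textsc{Select}(\cP,K)$
\State run $\textsc{Search}(\cP,A)$, answering its requests by $\textsc{Solve}(\,\cdot\,,j-1)$
\State \textbf{if} it found the optimum \textbf{then} return it
\State cut $\cP$ at the witness $\beta'$ with margin $\tau(\beta')/\Gamma$\label{ln:cut}
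\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solve}
Let $h\ge1$, and let $K\ge2$ be the least integer with $K^h\ge N$. Then \textsc{Solve} with depth $h$ returns the optimum in $N^{1+1/h}(d+h+\log(NW))^{O(h)}$ expected operations.
\end{theorem}

\begin{proof}
\emph{Correctness.} The cut on Line~\ref{ln:base} is safe by Lemma~\ref{lem:probe}(a),(b). The cut on Line~\ref{ln:cut} is safe by the definition of a witness. So $\cP$ is always safe. If the test on Line~\ref{ln:stop} succeeds, then $F(\beta)\le v\le F^*$, so $v=F^*$ and Lemma~\ref{lem:probe}(c) applies.

\emph{Number of iterations.} If $j=0$, every cut splits a group. There are at most $N$ iterations, with total cost $N^2Q$.

For $j>0$ consider the potential $\Pi=\sum_i\log_2|G(i)|$, where $|G(i)|$ is the number of rows in the group of row $i$. While $E\neq\emptyset$ we have $2\le\Pi\le2|E|\log_2N$. Once $E=\emptyset$, Line~\ref{ln:stop} ends the call.

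Since $\Gamma>2^{d+1}N$, Line~\ref{ln:cut} separates the ends of every edge with $|e(\beta')|\ge2^{-d-1}\tau(\beta')$. Mark one largest piece of each group. Every separated edge has an end in an unmarked piece, and a row belongs to at most two edges. For a row in an unmarked piece, $|G(i)|$ is at least halved. By Lemma~\ref{lem:select}, with probability at least $2/3$ an iteration therefore decreases $\Pi$ by at least $\Pi/(KQ)$. As $\Pi$ never increases, the expected number of iterations is $KQ$.

\emph{Total cost.} Throughout the recursion the dimension is at most $d+2h$, and the logarithm of the score bound is $O(\log W+h\log(d+h))$. A call with $N'$ rows makes requests with at most $N'/K+C$ rows, where $C=O((d+h)^2)$. By induction, a call of remaining depth $j$ has at most $K^j+2C$ rows. So every $Q$ is bounded by one polynomial $Q_0$ in the initial value of $d+h+\log(NW)$. The bounds on expectations hold conditionally on the past. The expected cost $T_j$ of a call thus satisfies
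\[
T_0\le Q_0^{O(1)},\qquad T_j\le K\,Q_0^{O(1)}\,(K^j+T_{j-1}).
\]
This gives $T_h\le K^{h+1}Q_0^{O(h)}$. Finally, $K\le2N^{1/h}$.
\end{proof}

\subsection{Back to rank estimators: Proof of Theorem~\ref{thm:main}}\label{sec:back}

\myparagraph{Splitting the scales}
Summation by parts gives $F=\alpha_1\sum_ir_i+\sum_k\delta_k\sum_{l>k}r_{(l)}$. Sort the nonzero $\delta_k$, cover them greedily by $s$ intervals $[a,na]$, and allot each to one interval. For an interval with index set $I$, form a block with rows $ar_1,\dots,ar_n$ whose $l$th score is $\sum_{k\in I,\,k<l}\delta_k/a$. Its consecutive scores differ by $0$ or by a number in $[1,n]$. Now $F$ is an affine function plus these blocks, with $N\le sn$, and we may take $W=n^4$. (If all $\delta_k$ vanish, $F$ is affine and the problem is trivial.)

\myparagraph{Bounding the domain}
Let $F^\infty$ arise from $F$ by deleting the constant terms of $c$ and of all rows. Then $|F-F^\infty|\le B$, where $B$ is $|c(0)|$ plus $W$ times the largest absolute constant term of a row. Use Theorem~\ref{thm:solve} to minimize $F^\infty$ on each facet of $[-1,1]^p$. Let $m$ be the least value, attained at $u$.

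If $m<0$, then $F$ is unbounded from below. If $m>0$, then $F(\beta)\ge m\|\beta\|_\infty-B$ and $F(0)\le B$. It remains to minimize $F$ on the cube $\|\beta\|_\infty\le2B/m$.

If $m=0$, let $\cP$ group the rows of each block by their slopes along $u$, in increasing order. Then $F_\cP\le F$ and
\[
F_\cP(\beta+tu)=F_\cP(\beta)+tF^\infty(u)=F_\cP(\beta).
\]
Moreover, $F=F_\cP$ at $\beta+tu$ once $t$ is so large that the groups are in their proper order. Such a $t$ is computed from the extreme values and the slopes of consecutive groups. Hence $\inf F=\inf F_\cP$, and a minimizer of $F_\cP$ yields one of $F$. The function $F_\cP$ is again an affine function plus blocks. We restrict it to a hyperplane $\beta_l=0$ with $u_l\ne0$ and repeat in dimension $p-1$.

\myparagraph{The bounds}
We apply Theorem~\ref{thm:solve} $O(p^2)$ times, which proves \eqref{eq:main}. For $h=\lceil4/\varepsilon\rceil$ we have $(sn)^{1/h}\le n^{\varepsilon/2}$. The last factor of \eqref{eq:main} is at most $n^{\varepsilon/2}$ unless $n$ is bounded by a polynomial in $p$, and in that case so is all of \eqref{eq:main}. Bit sizes are treated in Section~\ref{sec:bits}.\qed

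\section{Construction of the subroutines}\label{sec:sub}

\subsection{Minimization of $\Phi_\cP$}

Finding the lexicographically smallest minimizer of a maximum of convex functions on a polytope in $\RR^d$ is an LP-type problem. By Helly's theorem its combinatorial dimension is at most $d+1$. Clarkson's algorithm therefore takes the following form.

\begin{lemma}[\cite{Clarkson,GW}]\label{lem:clarkson}
Let $f_0,\dots,f_m$ be continuous convex functions on a nonempty polytope in $\RR^d$. The lexicographically smallest minimizer of $\max_if_i$ can be found in $O(d\log(m+2))$ expected rounds. A round solves the same problem for $f_0$ and $O(d^2)$ other functions, evaluates all $f_i$ at the solution, and uses $(m+1)\,\mathrm{poly}(d,\log(m+2))$ further expected operations. The subfamily of the last round has the same minimum as the whole family.
\end{lemma}

When some scores coincide, $V_\cP$ need not be convex. The next proof shows that $F_\cP$ compensates for this, term by term.

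\begin{lemma}\label{lem:phi}
Let $\cP$ be any partition, and let $m$ rows lie in groups of more than one row.
\begin{itemize}
\item[(a)] The lexicographically smallest minimizer of $\Phi_\cP$ on $D$ can be found with, in expectation, $NQ$ operations and $Q$ requests for optima of instances. These have at most $2m+O(d^2)$ rows, dimension $d+1$, and score bound $O(d^2W)$.
\item[(b)] If $m=0$, no requests are needed, and $D$ may be any nonempty polytope with $O(d)$ inequalities. We also obtain a maximum of $O(d^2)$ affine functions which is at most $\Phi_\cP$ on $\RR^d$ and has the same minimum on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The terms.} Call a group $G$ \emph{mixed} if its scores are not all equal. Assign them in sorted order at $\beta$. Let $G^+(\beta)$ be the least value of a copy whose score is not the lowest in $G$. Let $G^-(\beta)$ be the greatest value of a copy whose score is not the highest in $G$. The \emph{terms of row $i$} are the following functions, formed within its block:
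\begin{enumerate}
\item $r_i-r_j$, if all scores of the group of $i$ are smaller than all scores of the group of $j$;
\item $r_i-G^+$, if $G$ is mixed and comes after the group of $i$;
\item $G^--r_i$, if $G$ is mixed and comes before the group of $i$.
\end{enumerate}
Then $V_\cP$ is the maximum of zero and all terms. Indeed, at each $\beta$ every term is one of the differences in the definition of $V_\cP$. Conversely, take copies with $a_i<a_j$ and $r_i>r_j$. The group $G$ of $i$ precedes the group $H$ of $j$. If $r_i-r_j$ is not of type 1, the highest score of $G$ equals the lowest score of $H$. Either $a_j$ exceeds this score and $r_i-r_j\le r_i-H^+$, or $a_i$ is below it and $r_i-r_j\le G^--r_j$.

\emph{A set of terms gives an instance.} For a set $R$ of terms let $V^R$ be the maximum of zero and these terms, and put $\Phi^R=F_\cP+\frac12V^R$. We build a function $\Psi(\beta,\lambda)$, starting from the affine part $c+\lambda/2$.
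\begin{itemize}
\item Each group $G$ gives two blocks, both with the scores of $G$ and with the rows of $G$ halved.
\item For $r_i-G^+\in R$, add to the first block of $G$ the row $(r_i-\lambda)/2$ and one more copy of the lowest score. For $G^--r_i\in R$, add to the second block the row $(r_i+\lambda)/2$ and one more copy of the highest score. In both cases subtract the product of the new score and the new row from the affine part.
\item For $r_i-r_j\in R$ of type 1, add a block with rows $r_i-r_j-\lambda$ and $0$, and with scores $(0,1)$.
\end{itemize}
Consider the assignment $a$ which sorts the old copies of each block, gives each added row its added score, and gives score $1$ to the zero row in each block of the last kind. Then $\ell_a=F_\cP+\lambda/2$. For $\lambda\ge0$ we have $V_a\ge(V^R-\lambda)/2$, and $V_a=0$ if $\lambda\ge V^R$. Lemma~\ref{lem:inv} now gives
\[
\Phi^R(\beta)=\min_{0\le\lambda\le\bar\lambda}\Psi(\beta,\lambda)\qquad(\beta\in D),
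\]
where $\bar\lambda$ is an upper bound on $2\max_i|r_i|$ over $D$, computed from a bounding box. Hence $\Phi^R$ is convex on $D$. Its lexicographically smallest minimizer is the $\beta$-part of the optimum of $\Psi$ on $D\times[0,\bar\lambda]$. Blocks with a single row are affine, and we move them to the affine part. At most $2m+2|R|$ rows remain. (If none remains, we use linear programming.)

\emph{Sampling.} Apply Lemma~\ref{lem:clarkson} with $f_0=F_\cP$ and $f_i=\Phi^{R_i}$, where $R_i$ is the set of terms of row $i$. All $f_i$ can be evaluated at a point in $NQ$ operations, by sorting the groups and taking running minima and maxima along each block. A subproblem involves an explicit list of $O(d^2N)$ terms. Solve it by a second application of Lemma~\ref{lem:clarkson}, with one function for each term. The innermost problems have $|R|=O(d^2)$, which proves (a).

If $m=0$, then $F_\cP$ and all terms are affine. Each innermost problem amounts to $d+1$ linear programs with $O(d^2)$ constraints, which we solve by Theorem~\ref{thm:lp}. The last $\Phi^R$ is the function required in (b).
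\end{proof}

\subsection{Construction of \textsc{Probe}: Proof of Lemma~\ref{lem:probe}}

At an optimal point, the differences inside the groups may have any magnitude. We use the ellipsoid method to find only their \emph{direction}, which lies in a bounded set. The magnitude is left to linear programming.

\begin{lemma}\label{lem:ell}
Let $0<\eta<1$. There is a procedure which makes adaptive queries $u\in[-1,1]^q$, receives an arbitrary answer $\xi\in\RR^q$ to each, and stops after $\mathrm{poly}(q,\log(2/\eta))$ operations with the following guarantee. For every $u^*\in[-1,1]^q$, some query satisfies $\xi\T(u^*-u)\le\eta\|\xi\|_1$. The queries have bit size $\mathrm{poly}(q,\log(2/\eta))$.
\end{lemma}

\begin{proof}
Run the finite-precision central-cut ellipsoid method \cite[Section 3.2]{GLS}, or bisection if $q=1$, from a ball containing the cube. Stop when the volume is below $(\eta/2)^q$. A center outside the cube is cut off by a facet. A center $u$ in the cube is queried. If $\xi=0$, stop. Otherwise round $\xi/\|\xi\|_1$ to a dyadic vector $\tilde\xi$ with $\ell_1$-error at most $\eta/4$, and keep the halfspace $\tilde\xi\T(x-u)\ge0$.

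If the guarantee failed for $u^*$, every cut would keep all points $x$ of the cube with $\|x-u^*\|_\infty\le\eta/2$. These have volume at least $(\eta/2)^q$, a contradiction.
\end{proof}

\myparagraph{The queries}
Put $\eta=\Gamma^{-10}$. Let $i'$ denote the first row of the group of row $i$. Compute a spanner $b=(b_1,\dots,b_q)\T$ of the differences $r_i-r_{i'}$. If it is empty, put $q=1$ and $b_1=0$. Then $r_i-r_{i'}=\zeta_i\T b$ with $\|\zeta_i\|_1\le2^{d+1}$, and $\|b(\beta)\|_\infty\le\rho_\cP(\beta)$.

For each of the $2q$ affine functions $t=\pm b_l$ we run the procedure of Lemma~\ref{lem:ell}. Given a query $u$, sort each group by $\zeta_i\T u$. This refines $\cP$ to a partition $\cS$ into single rows. Consider
\begin{equation}\label{eq:query}
v(t,u)\coloneqq\min\bigl\{\Phi_\cS(\beta)-\eta t(\beta):\ \beta\in D,\ \|b(\beta)-t(\beta)u\|_\infty\le\eta t(\beta)\bigr\}.
\end{equation}
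Feasibility is a linear program with $O(d)$ constraints.

If \eqref{eq:query} is feasible, solve it by Lemma~\ref{lem:phi}(b). Then replace its objective by the minorant from that lemma, and compute optimal multipliers $\xi^\pm\ge0$ for the constraints $\pm(b-tu)\le\eta t\mathbf1$. Answer the query with $\xi=\xi^+-\xi^-$. Since $\Phi_\cS\le F$ and $\|\xi\|_1\le\mathbf1\T(\xi^++\xi^-)$, duality gives
\begin{equation}\label{eq:lag}
v(t,u)\le F-\eta t+\xi\T(b-tu)-\eta t\|\xi\|_1\qquad\text{on }D\cap\{t\ge0\}.
\end{equation}
If \eqref{eq:query} is infeasible, put $v(t,u)=\infty$ and form $\xi$ in the same way from Farkas multipliers. Then
\begin{equation}\label{eq:farkas}
0<\xi\T(b-tu)-\eta t\|\xi\|_1\qquad\text{on }D\cap\{t\ge0\}.
\end{equation}
\textsc{Probe} returns the least value $v$ among all $v(t,u)$, together with its minimizer $\beta$. There are $Q$ queries, each of expected cost $NQ$.

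\myparagraph{Proof of (a)}
Let $\beta^*$ be any minimizer of $F$ on $D$. Choose $t$ with $t(\beta^*)=\|b(\beta^*)\|_\infty$, and write $b(\beta^*)=t(\beta^*)u^*$ with $u^*\in[-1,1]^q$. Some query in the run for $t$ has $\xi\T(u^*-u)\le\eta\|\xi\|_1$. For this query \eqref{eq:farkas} fails at $\beta^*$. So \eqref{eq:lag} holds, and
\begin{equation}\label{eq:strict}
v\le F^*-\eta\|b(\beta^*)\|_\infty .
\end{equation}

\myparagraph{Proof of (b)}
Let $t,u,\cS$ belong to the returned point $\beta$, so that $0\le t(\beta)\le\rho_\cP(\beta)$. Replace each value $r_i(\beta)$ by $r_{i'}(\beta)+t(\beta)\zeta_i\T u$. This moves it by at most $2^{d+1}\eta t(\beta)$. Inside each group the new values are ordered as in $\cS$, so $\Phi_\cP$ and $\Phi_\cS$ agree on them. By \eqref{eq:lip},
\[
\Phi_\cP(\beta)\le v+\bigl(1+2^{d+2}(W+1)\bigr)\eta t(\beta)\le v+\Gamma^{-9}\rho_\cP(\beta).
\]
Lemma~\ref{lem:safe} and part (a) give
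\[
F(\beta)-v\le\Gamma(\Phi_\cP(\beta)-F^*)+(F^*-v)\le\Gamma(\Phi_\cP(\beta)-v)\le\Gamma^{-8}\rho_\cP(\beta).
\]

\myparagraph{Proof of (c)}
If $v=F^*$, then by \eqref{eq:strict} all minimizers of $F$ lie in $D\cap\{b=0\}$. On this polytope $\Phi_\cP=\Phi_\cS$ for any refinement $\cS$ of $\cP$ into single rows. By Lemma~\ref{lem:safe}, the optimum is the lexicographically smallest minimizer of $\Phi_\cS$ there. Lemma~\ref{lem:phi}(b) finds it.\qed

\subsection{Construction of \textsc{Select}: Proof of Lemma~\ref{lem:select}}

Let $\nu=\lceil Cd\log(2N)\rceil$ for a large constant $C$, and let $k=4K\nu^2$. Draw $\nu$ independent samples of $k$ edges each, uniformly with replacement, and compute a spanner of each sample. Let $A$ consist of the edges which at least one of the spanners fails to dominate. Start again if $|A|>|E|/(4K)$.

There are $(2N)^{O(d)}$ possible spanners. If one of them leaves more than $\nu|E|/k$ edges undominated, a given sample misses all these edges with probability at most $e^{-\nu}$. So with probability at least $3/4$ we have $|A|\le\nu^2|E|/k=|E|/(4K)$.

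The sets $\{e\in E:|e(\beta)|\ge\theta\}$ are determined by the faces of an arrangement of at most $2N$ hyperplanes in the variables $(\beta,\theta)$. There are $(2N)^{O(d)}$ of them. A set of fewer than $|E|/(2k)$ edges meets all $\nu$ samples with probability at most $2^{-\nu}$. Hence some such small set meets all samples with probability at most $1/4$, and at most $1/3$ conditionally on acceptance.

Finally, let $\tau(\beta)>0$. An inactive edge attaining $\tau(\beta)$ is dominated by every spanner. So every sample contains an edge with $|e(\beta)|\ge2^{-d-1}\tau(\beta)$. Outside the bad event, there are at least $|E|/(2k)$ such edges.\qed

\subsection{Construction of \textsc{Search}: Proof of Lemma~\ref{lem:witness}}

\myparagraph{The model}
Replace each maximal run of rows joined by inactive edges with its first row, adding up the multiplicities. This moves every value by at most $N\tau$. Let $b_1,\dots,b_q$ be a spanner of the inactive edges, so that $2^{-d-1}\tau\le\sum_l|b_l|\le(d+1)\tau$. Add the penalty $\kappa\sum_l|b_l|$, where $\kappa=2^{d+1}N(W+1)$. Each summand $\kappa|b_l|$ is a block with rows $\pm\kappa b_l$ and scores $(0,1)$, which we treat as one group.

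Let $g$ be the function $\Phi$ of this instance, for the partition inherited from $\cP$. By \eqref{eq:lip} we have $\Phi_\cP\le g\le\Phi_\cP+\Gamma\tau$. Lemma~\ref{lem:safe} gives
\begin{equation}\label{eq:model}
F^*+\gap/\Gamma\le g\le F+\Gamma\tau\qquad\text{on }D.
\end{equation}
In particular, $g^*\coloneqq\min_Dg\ge F^*$. At most $2|A|+2(d+1)$ rows of the model lie in groups of more than one row.

We need two operations, each for a given affine function $z$.
\begin{itemize}
\item[(i)] \emph{Minimize $g-z$ on $D$.} This is Lemma~\ref{lem:phi}(a).
\item[(ii)] \emph{For $w<g^*$, maximize $z/(g-w)$ on $D$, or report that $z\le0$ on $D$.}
\end{itemize}
For (ii), find $\beta^0\in D$ with $z(\beta^0)>0$ by linear programming, if there is one. Following \cite{CC}, substitute $\gamma=t\beta$ and homogenize all affine functions; we mark this by a bar. Use Lemma~\ref{lem:phi}(a) to minimize $\bar g-wt$ subject to
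\[
\gamma\in tD,\qquad\bar z(\gamma,t)=1,\qquad 0\le t\le T\coloneqq\frac{2(g(\beta^0)-w)}{z(\beta^0)(g^*-w)}.
\]
This polytope has one more variable and four more inequalities than $D$. Its points correspond to points $\beta\in D$ with $z(\beta)=1/t$, and $\beta^0$ is among them. The objective equals $(g(\beta)-w)/z(\beta)\ge(g^*-w)t$. Every solution at least as good as $\beta^0$ has $t\le T/2$, so the bound $T$ does no harm.

All requests of \textsc{Search} come from (i) and (ii). They therefore have the sizes stated in the lemma.

\myparagraph{Levels}
The \emph{level} of a pair of rows with difference $e$ is
\[
\lev(e)\coloneqq\min_D\,(g-\Gamma^{-3}|e|)\le g^* .
\]
It is computed by two operations (i). If $\lev(e)\ge w$, then $|e|\le\Gamma^3(g-w)$ on $D$.

Given $w<g^*$, use Lemma~\ref{lem:span} and operation (ii) to find a spanner of the compact set $\{(\beta,1)/(g(\beta)-w):\beta\in D\}$. Let $\beta_1,\beta_2,\dots$ be the corresponding points. To \emph{cut a partition $\cR$ at level $w$} means to cut it successively at these points, with margins $\Gamma^2(g(\beta_l)-w)$. The resulting partition $\cT$ has two properties.
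\begin{itemize}
\item[(P1)] If $\cR$ is safe and $w\le F^*$, then $\cT$ is safe. Indeed, \eqref{eq:model} gives $\gap(\beta_l)\le\Gamma(g(\beta_l)-w)$.
\item[(P2)] We have $\rho_\cT<\Gamma^3(g-w)$ on $D$, so $\cT$ separates all pairs of level at most $w$. Indeed, a difference $e$ inside a group of $\cT$ has $|e|/(g-w)\le N\Gamma^2$ at every $\beta_l$. By domination, $|e|/(g-w)\le2^{d+1}N\Gamma^2$ on $D$.
\end{itemize}

We do not know $F^*$, so we do not know how high a level is safe. The next claim shows that a safe level which \textsc{Probe} fails to confirm yields a witness.

\medskip\noindent
\emph{Claim. Let $\cT$ be safe, let $w\le g^*$, and let $\rho_\cT\le\Gamma\tau+\Gamma^4(g-w)$ on $D$. If $\textup{\textsc{Probe}}(\cT)$ returns $(v,\beta)$ with $v<w$, then $\beta$ is a witness.}

\medskip\noindent
\emph{Proof of Claim.} Put $\Delta=F(\beta)-v\ge\gap(\beta)$. By \eqref{eq:model},
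\begin{equation}\label{eq:pos}
0\le g(\beta)-w<\Delta+\Gamma\tau(\beta).
\end{equation}
Lemma~\ref{lem:probe}(b) gives $\Delta\le\Gamma^{-8}\rho_\cT(\beta)\le\Gamma^{-4}\Delta+2\Gamma^{-3}\tau(\beta)$. Hence $\Delta\le\Gamma^{-2}\tau(\beta)$, and \eqref{eq:pos} forces $\tau(\beta)>0$. This proves the claim.

\myparagraph{The binary search}
Algorithm~\ref{alg:search} maintains a safe partition $\cR$, a nonincreasing number $\hat w\le g^*$, and a set of \emph{links} between rows. Every link is an inactive edge or has a difference $e$ with
\begin{equation}\label{eq:link}
|e|\le(d+1)2^{d+1}N\,\Gamma^3(g-\hat w)\qquad\text{on }D.
\end{equation}
A pair of rows is \emph{open} if it lies in one group of $\cR$ and is not joined by a path of links.

\begin{algorithm}[ht]
\caption{\textsc{Search}$(\cP,A)$}\label{alg:search}
\begin{algorithmic}[1]
\State build $g$; \ $\cR\coloneqq\cP$; \ $\hat w\coloneqq g^*$; \ let the links be the inactive edges
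\While{there is an open pair}
\State draw $2\nu+1$ open pairs uniformly with replacement; let $w$ be their median level
\State \textbf{if} $w<g^*$ \textbf{then} let $\cT$ be $\cR$ cut at level $w$, and $(v,\beta)\coloneqq\textsc{Probe}(\cT)$
\If{$w<g^*$ and $v\ge w$}
\State $\cR\coloneqq\cT$\label{ln:accept}
\Else
\State add links, using the sampled pairs of level at least $w$\label{ln:link}
\State \textbf{if} $w<\hat w$ \textbf{then} $\hat w\coloneqq w$ and $\hat\beta\coloneqq\beta$
\EndIf
\EndWhile
\State $(v,\beta)\coloneqq\textsc{Probe}(\cR)$
\State \textbf{if} $v<\hat w$ \textbf{then} return the witness $\beta$\label{ln:r1}
\State \textbf{if} $\hat w<g^*$ \textbf{then} return the witness $\hat\beta$\label{ln:r2}
\State return the optimum given by Lemma~\ref{lem:probe}(c) for $\cR$\label{ln:r3}
\end{algorithmic}
\end{algorithm}

Here $\nu=\lceil Cd\log(2N)\rceil$ as before, and Line~\ref{ln:link} works as follows. Compute a spanner of the sampled differences of level at least $w$, and extend it to a basis of $\RR^{d+1}$. Express all rows in this basis. Split the groups of $\cR$ into auxiliary classes by sorting on each coordinate in turn. For a spanner coordinate, split at jumps larger than $2^{d+1}$. For any other coordinate, split at every nonzero jump. Then link each row to the first row of its class.

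A pair in a group of $\cR$ whose difference is dominated by the spanner stays in one class. Inside a class, the spanner coordinates differ by at most $2^{d+1}N$, and the other coordinates agree. So the new links satisfy \eqref{eq:link} once $\hat w$ has been updated, and the old ones continue to do so.

\myparagraph{Correctness}
On Line~\ref{ln:accept} we have $w\le v\le F^*$, so $\cR$ stays safe by (P1). When the loop ends, any two rows in a group of $\cR$ are joined by fewer than $N$ links. By \eqref{eq:link}, we then have $\rho_\cR\le\Gamma\tau+\Gamma^4(g-\hat w)$ on $D$. There are three cases.
\begin{itemize}
\item On Line~\ref{ln:r1}, the claim shows that $\beta$ is a witness.
\item On Line~\ref{ln:r2} we have $\hat w\le v\le F^*$. Consider the iteration which stored $\hat w$ and $\hat\beta$. Its partition $\cT$ was safe by (P1), and its probe returned a value below $\hat w$. By (P2) and the claim, $\hat\beta$ is a witness.
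\item On Line~\ref{ln:r3} we have $v\ge\hat w=g^*\ge F^*\ge v$, so Lemma~\ref{lem:probe}(c) applies.
\end{itemize}

\myparagraph{Complexity}
A pair that ceases to be open never reopens. Line~\ref{ln:accept} closes all open pairs of level at most $w$, by (P2). Line~\ref{ln:link} closes all open pairs dominated by the spanner. In both cases the set just described contains at least half of the sample. It also belongs to a family of $(2N)^{O(d)}$ sets which is fixed before the sample is drawn.

By Hoeffding's inequality, a set holding less than a quarter of the open pairs receives half of the sample with probability at most $e^{-\nu/4}$. So with probability at least $1/2$ an iteration closes a quarter of the open pairs. The expected number of iterations is $O(\log(2N))$.

Open pairs can be sampled by counting the rows in each intersection of a group with a connected component of the links. An iteration thus uses $Q$ operations (i) and (ii), at most one probe, and $NQ$ further operations.\qed

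\subsection{Bit sizes}\label{sec:bits}

Let $h$ be fixed, and consider a call of \textsc{Solve} on a rational instance of bit size $L$, including the stored scores. Only a partition passes from one iteration to the next, so it suffices to examine one iteration.

In \textsc{Probe}, the queries have polynomial size by Lemma~\ref{lem:ell}. All linear programs then have data of polynomial size, and Theorem~\ref{thm:lp} controls their solution. In a lexicographic minimization, the values fixed one after another are coordinates of a single vertex. The weights in Clarkson's algorithm are doubled at most $Q$ times.

In \textsc{Search}, the function $g$ is affine on each cell of an arrangement of hyperplanes of bit size polynomial in $L$. These are the bounding hyperplanes of $D$ and the hyperplanes on which two rows, or two differences of rows, are equal. Every point returned by (i) or (ii) is a vertex of this arrangement, whatever $z$ and $w$ are; for (ii) this uses $t<T$. Hence these points have polynomial size, and so do the levels, the margins and the functionals in Lemma~\ref{lem:span}.

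The instances passed to recursive calls therefore have size polynomial in $L$, and the depth is constant. In Section~\ref{sec:back}, the restricted problems reuse the same coefficients. Each of the at most $p$ final shifts along a direction $u$ applies an affine map of polynomial size. This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding remarks and challenges}

The usual rank estimators can be computed exactly with a number of operations which is almost linear in $n$, polynomial in $p$, and independent of the numerical values of the data. Optimizing $h$ in \eqref{eq:main} gives
\[
sn\cdot2^{O\left(\sqrt{\log n\,\log(p+\log n)}\right)}\cdot p^{O(1)}
\]
expected operations, which is $s\,n^{1+o(1)}$ whenever $p=n^{o(1)}$.

The result is one of complexity theory. The exponent of $p$ is large, cutting-plane methods are faster on short integer data, and for constant $p$ the bound $n(\log n)^{O(p)}$ is smaller than ours.

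Three questions remain. The first is whether the factor $s$ can be removed; when the differences of the scores spread over about $n$ scales, we obtain only $n^{2+\varepsilon}$. The second is whether $n^{\varepsilon}$ can be replaced by a fixed power of $\log n$, keeping the dependence on $p$ polynomial. The third is whether the same bound can be attained deterministically.

\begin{thebibliography}{99}

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{BH} U.~Betke and M.~Henk. Approximating the volume of convex bodies. \emph{Discrete Comput. Geom.} 10 (1993), 15--21.

\bibitem{CRAH} M.~\v{C}ern\'y, M.~Rada, J.~Antoch and M.~Hlad\'\i k. A class of optimization problems motivated by rank estimators in robust regression. \emph{Optimization} 71 (2022), 2241--2271. arXiv:1910.05826.

\bibitem{CC} A.~Charnes and W.~W. Cooper. Programming with linear fractional functionals. \emph{Naval Res. Logist. Quart.} 9 (1962), 181--186.

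\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42 (1995), 488--499.

\bibitem{DVZ} D.~Dadush, L.~A. V\'egh and G.~Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026. Preliminary version in SODA 2022.

\bibitem{GW} B.~G\"artner and E.~Welzl. Linear programming---randomization and abstract frameworks. In \emph{Proc. STACS}, 1996.

\bibitem{Goemans} M.~X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.} 153 (2015), 5--11.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. 2nd ed., Springer, 1993.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{HM} T.~P. Hettmansperger and J.~W. McKean. \emph{Robust Nonparametric Statistical Methods}. 2nd ed., CRC Press, 2010.

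\bibitem{Jaeckel} L.~A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43 (1972), 1449--1458.

\bibitem{JLSW} H.~Jiang, Y.~T. Lee, Z.~Song and S.~C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In \emph{Proc. STOC}, 2020.

\bibitem{Jureckova} J.~Jure\v{c}kov\'a. Nonparametric estimate of regression coefficients. \emph{Ann. Math. Statist.} 42 (1971), 1328--1338.

\bibitem{KP} V.~Kaibel and K.~Pashkovich. Constructing extended formulations from reflection relations. In \emph{Proc. IPCO}, 2011.

\bibitem{KNPT} J.~Kalcsics, S.~Nickel, J.~Puerto and A.~Tamir. Algorithmic results for ordered median problems. \emph{Oper. Res. Lett.} 30 (2002), 149--158.

\bibitem{LTF} Y.~Li, J.~Tang and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

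\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31 (1984), 114--127.

\bibitem{OpenAI} OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited after \cite{LTF}.

\bibitem{Tardos} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34 (1986), 250--256.

\bibitem{VY} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.} 74 (1996), 79--120.

\end{thebibliography}

\end{document}
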